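\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite,fullpage}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\ind}{ind}

\begin{document}
\title{The Price of Isotropy in Variational Depth from Focus:\\ Lower Bounds for Local Discretizations of the Total Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variational depth from focus minimizes pixelwise nonconvex polynomials plus an isotropic total variation. Such energies have exact convex reformulations in the continuum, and their anisotropic discrete versions can be minimized by graph cuts. We show that a local discretization cannot have both isotropy and efficient global minimization. We consider all planar discretizations that are periodic sums of a convex, one-homogeneous, shift-invariant function on overlapping finite stencils, positive on nonconstant patterns. If such a scheme is isotropic, then for quartic data terms every exact semidefinite lifting has superpolynomial size. If in addition the scheme can be evaluated efficiently, minimization is NP-hard, and under the gap exponential time hypothesis the optimal time for an error of $\varepsilon$ per pixel is $2^{\Theta(1/\varepsilon)}$, up to polynomial factors. Assuming $\mathrm{P}\neq\mathrm{NP}$, we also determine, for every stencil with one unknown per pixel, the least anisotropy that still allows polynomial time minimization. For forward differences it is $\sqrt2$.
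\end{abstract}

\section{Introduction}
In \textit{depth from focus} one records a scene at many focal settings and looks, at each pixel, for the setting of highest contrast. Moeller, Benning, Sch\"onlieb and Cremers \cite{MBSC} couple these decisions through the energy
\begin{equation}\label{eq:dff}
-\sum_x c_x(d_x)+\alpha\|Kd\|_{2,1}.
\end{equation}
Here $d$ is the depth map, $c_x$ is a polynomial of degree eight fitted to the contrast at pixel $x$, and the second term is the discrete isotropic total variation (TV). Their algorithm is fast, but its guarantee covers only convex data terms. The strongest improvement one could ask for is an efficient method that finds a global minimizer.

The literature gives good reasons to expect one. With the anisotropic TV and quantized depths, a minimum cut solves the problem for arbitrary data terms \cite{Ishikawa}, and larger neighborhoods reduce the directional bias \cite{BK}. In the continuum, the isotropic problem has an exact convex lifting \cite{PCBC}. Discrete versions of this lifting, such as \cite{Sublabel}, work very well in practice. Exactness, however, rests on the coarea formula, which the usual isotropic finite differences violate (cf.\ \cite{CD,LLWS}). Translation invariant local schemes that keep the formula are known to have polygonal anisotropies \cite{CGL}, and Chambolle and Kreutz \cite{CK} proved the same for periodic graph energies of finite range. These results limit one family of methods. They leave open whether another algorithm, perhaps applied to another discretization, solves an isotropic problem globally.

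We make two contributions. First, we rule this out for all local periodic schemes in the class of Section \ref{sec:model}, which contains forward and upwind differences as well as conforming and nonconforming linear finite elements. The obstruction is unconditional for semidefinite liftings. For general algorithms it holds under standard complexity assumptions, and we match it with an approximation scheme. Second, assuming $\mathrm P\ne\mathrm{NP}$, we show that on a given pixel stencil no efficiently minimizable scheme of this class is more isotropic than the best pairwise graph cut. All of these statements concern the worst case over the data terms.

\section{A Class of Variational Models}\label{sec:model}
\subsection{Energies}
The unknowns sit on the \emph{nodes} $\Z^2\times\{1,\dots,m\}$, that is, there are $m$ nodes in each cell of the square lattice. The pixel grid is the case $m=1$. For a node $x$, the expressions $x_1$, $x_2$ and $\xi\cdot x$ refer to the position of its cell. A \emph{stencil} is a finite set $S$ of nodes that contains the nodes of cell $0$ and intersects its translates $e_1+S$ and $e_2+S$. A \emph{scheme} is a function $\phi:\R^S\to\R$ such that
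\begin{itemize}
\item[(A1)] $\phi$ is convex and $\phi(tu)=t\phi(u)$ for $t\ge0$;
\item[(A2)] $\phi(u+t\one)=\phi(u)$ for $t\in\R$;
\item[(A3)] $\phi(u)>0$ if $u$ is not constant.
\end{itemize}
No smoothness or symmetry is assumed. We call $\phi$ \emph{computable} if, for rational $u$, the value $\phi(u)$ can be found to accuracy $\delta$ in time polynomial in $1/\delta$ and the size of $u$.

On an image of $n\times n$ cells, with $N=mn^2$ nodes, we study
\begin{equation}\label{eq:E}
E(d)=\sum_x f_x(d_x)+R(d),\qquad R(d)=\sum_z\phi(d|_{z+S}),\qquad d\in[0,1]^N .
\end{equation}
Here $z$ runs over the cells of the image, and a cell outside the image copies the values of the nearest cell inside. The scheme is fixed. The input consists of the polynomials $f_x$, which have rational coefficients and degree at most eight. Energy \eqref{eq:dff} with forward differences corresponds to
\[
f_x=-c_x/\alpha,\qquad S=\{0,e_1,e_2\},\qquad \phi(u)=\sqrt{(u_{e_1}-u_0)^2+(u_{e_2}-u_0)^2}.
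\]

\subsection{Anisotropy}
Let $\rho_\xi\in\R^S$ be the ramp $\rho_\xi(s)=\xi\cdot s$. Let $U\subset\R^S$ be the space of periodic patterns, whose value at a node depends only on its index in $\{1,\dots,m\}$. The cost per cell of a plane with slope $\xi\in\R^2$ is given by the usual cell formula
\begin{equation}\label{eq:psi}
\psi(\xi)=\min_{\chi\in U}\phi(\rho_\xi+\chi).
\end{equation}
By (A1)--(A3) the minimum is attained, and $\psi$ is convex, positively one-homogeneous, and positive for $\xi\ne0$. The \emph{anisotropy} of the scheme is $\max_{|\xi|=1}\psi/\min_{|\xi|=1}\psi$. The scheme is \emph{isotropic} if this ratio is one.

With the stencil we associate a union $\Xi(S)$ of lines through the origin. For $m=1$ these are the lines orthogonal to the differences $s-s'$ of distinct points of $S$. For $m>1$ they are the lines that can be written as $\{\xi:\rho_\xi\in U+W_0\}$, where $W_0$ is spanned by vectors from $\{0,1\}^S$. In both cases there are finitely many lines, each has a rational direction, and they do not depend on $\phi$.

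\section{Global Minimization}\label{sec:min}
We consider convex liftings as well as arbitrary algorithms. For quartic data terms, minimizing \eqref{eq:E} means minimizing an affine function over
\[
\mathcal E_N=\operatorname{conv}\big\{\big((d_x,d_x^2,d_x^3,d_x^4)_x,\;t\big): d\in[0,1]^N,\ t\ge R(d)\big\}.
\]
An \emph{exact semidefinite lifting of size $k$} represents $\mathcal E_N$ as an affine image of an affine section of the cone of positive semidefinite $k\times k$ matrices. This includes liftings by linear and second-order cone constraints.

We use the gap exponential time hypothesis (Gap-ETH) \cite{Dinur,MR} in its bounded occurrence form, which follows from the usual one by the reduction of \cite{PY}. It states that there are $\gamma>0$ and $\Delta$ with the following property. Among 3-CNF formulas with $M$ clauses and at most $\Delta$ occurrences of each variable, no algorithm of running time $O(2^{\gamma M})$ distinguishes the satisfiable ones from those in which every assignment violates at least $\gamma M$ clauses.

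Below, $\mathrm{poly}$ denotes a polynomial in the input size, and all constants may depend on the scheme.

\begin{thm}\label{thm:main}
Let $\phi$ be a scheme for which $\{\psi\le1\}$ has an extreme point outside $\Xi(S)$. This holds in particular for every isotropic scheme. Then, already for data terms of degree at most four:
\begin{itemize}
\item[(i)] Every exact semidefinite lifting has size $2^{\Omega(N^{1/52})}$.
\item[(ii)] If $\phi$ is computable, there is $\delta>0$ such that finding $d$ with $E(d)\le\min E+\delta$ is NP-hard, even for coefficients of $O(\log N)$ bits.
\item[(iii)] If $\phi$ is computable and Gap-ETH holds, there is $c>0$ such that no algorithm, given the data and $\varepsilon\in(0,1)$, finds $d$ with $E(d)\le\min E+\varepsilon N$ in time $2^{c/\varepsilon}\,\mathrm{poly}$.
\end{itemize}
\end{thm}

Part (iii) is sharp up to the constant in the exponent.

\begin{thm}\label{thm:upper}
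For every computable scheme, a depth map with $E(d)\le\min E+\varepsilon N$ can be found in time $2^{O(1/\varepsilon)}\,\mathrm{poly}$.
\end{thm}

The proofs are in the appendix. Theorem \ref{thm:upper} combines the block decomposition familiar from Baker \cite{Baker} with a quantization that is coarser on longer separators. This avoids the factor $\log(1/\varepsilon)$ that a uniform quantization would put in the exponent. Lower bounds of type (iii) for planar graph problems go back to Marx \cite{Marx}, and part (i) rests on a theorem of Lee, Raghavendra and Steurer \cite{LRS}.

The idea behind Theorem \ref{thm:main} is a lever. Let $a$ be a ramp that passes through zero, and let the data term allow each node only the two values $0$ and $a(x)$. By homogeneity, suitable linear terms make the states $d=0$ and $d=a$ both optimal. Passing from one to the other moves one end of the ramp up and the other end down. Under the coarea formula the two halves could move independently. We show that they cannot if the slope of $a$ is an extreme direction outside $\Xi(S)$. The lever therefore negates a bit, and this suffices to encode independent sets.

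Hardness is known for planar energies whose interactions can be chosen freely \cite{Barahona,LSH}. The closest general results are the classification of valued constraint problems with arbitrary unary terms by Kolmogorov and \v Zivn\'y \cite{KZ}, and its planar version by Fulla and \v Zivn\'y \cite{FZ}. There the instance decides where each interaction is placed and what weight it has. In \eqref{eq:E} every translate of $\phi$ is present with weight one, and this changes the answer. For example, take $m=3$, put the anisotropic TV on the first nodes of the cells, and add $\sqrt{(u_2-u_1)^2+(u_3-u_1)^2}$ within each cell. The added term is not submodular, and it is hard when placed freely. Yet after quantization the second and third nodes can be eliminated cell by cell, which leaves a graph cut problem. So failure of the coarea formula alone does not imply hardness in our class.

\section{Results for Specific Discretizations}
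\subsection{Isotropic Schemes}
Theorem \ref{thm:main} applies to \eqref{eq:dff} with forward differences. It applies to the upwind scheme of \cite{CLL}, which is $(\sum_{i=1}^4\max(t_i,0)^2)^{1/2}$ in terms of the differences $t_i$ between a pixel and its four neighbors. Indeed, subtracting $\frac14\sum_it_i$ gives (A3) and changes neither $R$ nor $\psi$. It also applies to continuous piecewise linear elements and to Crouzeix--Raviart elements \cite{CP} on any mesh obtained by periodically repeating a triangulation of the unit square with rational vertices. For these, $\psi(\xi)=|\xi|$ by Jensen's inequality. Central differences violate (A3), and dual definitions such as \cite{Condat} are not given by a finite stencil, so we make no claim about either.

For $m=1$ the hard data terms can be produced by the contrast measure of \cite{MBSC}. If $w\ge0$, the modified Laplacian of the image $(-1)^{x_1+x_2}w_x$ at $x$ is $4w_x$ plus the sum of $w$ over the four neighbors. With $w=0$ on a margin of one pixel, this linear map is positive definite. We can thus solve for any prescribed values at each of nine focal settings, and then add one large constant to $w$ to make it nonnegative. The fit of degree eight returns the prescribed quartics up to an additive constant. Such image stacks are valid inputs, although they need not come from a physical scene.

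\subsection{The Least Anisotropy of a Tractable Scheme}
We call a computable scheme \emph{tractable} if a depth map with $E(d)\le\min E+\delta$ can be found in time polynomial in the input size and $1/\delta$. Computable pairwise schemes $\phi(u)=\sum w_{ss'}|u_s-u_{s'}|$ with $w_{ss'}\ge0$ are tractable. One cuts $[0,1]$ into intervals of length a small multiple of $\delta/N$, charges each interval the minimum of $f_x$ on it, and applies \cite{Ishikawa}.

\begin{cor}\label{cor}
Assume $\mathrm P\ne\mathrm{NP}$. For every tractable scheme, $\{\psi\le1\}$ is a polygon with vertices in $\Xi(S)$. If $m=1$ and $\theta$ is the largest angle between neighboring lines of $\Xi(S)$, then the least anisotropy of a tractable scheme on $S$ is exactly $1/\cos(\theta/2)$, and a pairwise scheme attains it.
\end{cor}
\begin{proof}
The first claim follows from Theorem \ref{thm:main}(ii). It shows that $\psi$ is linear on each sector between neighboring lines. If the unit vectors $\xi,\xi'$ bound the widest sector, then $\psi$ equals $(\psi(\xi)+\psi(\xi'))/(2\cos(\theta/2))$ at the unit bisector. This is the lower bound.

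Now take the norm whose unit ball has all unit vectors of $\Xi(S)$ as its vertices. Its anisotropy is $1/\cos(\theta/2)$. Across each line $e^\perp$ of $\Xi(S)$ its gradient jumps by $2w_ee$ with an algebraic number $w_e>0$. Subtracting $\sum_ew_e|e\cdot\xi|$ leaves an even linear function, hence zero. Distributing each term over all pairs with $s-s'$ parallel to $e$ gives a computable pairwise scheme that satisfies (A3).
\end{proof}

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|}\hline
Stencil & $\{0,e_1,e_2\}$ & $2\times2$ & $3\times3$ & $(k+1)\times(k+1)$\\\hline
$\theta$ & $\pi/2$ & $\pi/4$ & $\arctan\frac12$ & $\arctan\frac1k$\\\hline
Least anisotropy & $\sqrt2$ & $1.082\ldots$ & $1.027\ldots$ & $1+\frac1{8k^2}+O(k^{-4})$\\\hline
\end{tabular}
\caption{The values given by Corollary \ref{cor}. On the forward difference stencil, the ordinary anisotropic TV is already optimal.}
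\end{table}

\section{Conclusions \& Outlook}
Within the class (A1)--(A3), isotropy of the regularizer is enough to make global minimization with nonconvex data terms hard. Neither a larger stencil nor a more elaborate periodic mesh removes the obstruction. We have not classified the schemes whose unit ball is a polygon with vertices in $\Xi(S)$. It would also be interesting to know whether isotropic discretizations defined through auxiliary variables can be tractable.

\begin{thebibliography}{99}
\bibitem{MBSC} M.~Moeller, M.~Benning, C.~Sch\"onlieb, and D.~Cremers, ``Variational depth from focus reconstruction,'' arXiv:1408.0173, 2014.
\bibitem{Ishikawa} H.~Ishikawa, ``Exact optimization for Markov random fields with convex priors,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~25, 2003.
\bibitem{BK} Y.~Boykov and V.~Kolmogorov, ``Computing geodesics and minimal surfaces via graph cuts,'' in \emph{ICCV}, 2003.
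\bibitem{PCBC} T.~Pock, D.~Cremers, H.~Bischof, and A.~Chambolle, ``Global solutions of variational models with convex regularization,'' \emph{SIAM J. Imaging Sci.}, vol.~3, 2010.
\bibitem{Sublabel} T.~M\"ollenhoff, E.~Laude, M.~Moeller, J.~Lellmann, and D.~Cremers, ``Sublabel-accurate relaxation of nonconvex energies,'' in \emph{CVPR}, 2016.
\bibitem{CD} A.~Chambolle and J.~Darbon, ``On total variation minimization and surface evolution using parametric maximum flows,'' \emph{Int. J. Comput. Vis.}, vol.~84, 2009.
\bibitem{LLWS} J.~Lellmann, B.~Lellmann, F.~Widmann, and C.~Schn\"orr, ``Discrete and continuous models for partitioning problems,'' \emph{Int. J. Comput. Vis.}, vol.~104, 2013.
\bibitem{CGL} A.~Chambolle, A.~Giacomini, and L.~Lussardi, ``Continuous limits of discrete perimeters,'' \emph{ESAIM: M2AN}, vol.~44, 2010.
\bibitem{CK} A.~Chambolle and L.~Kreutz, ``Crystallinity of the homogenized energy density of periodic lattice systems,'' arXiv:2106.08111, 2021.
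\bibitem{Dinur} I.~Dinur, ``Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover,'' ECCC TR16-128, 2016.
\bibitem{MR} P.~Manurangsi and P.~Raghavendra, ``A birthday repetition theorem and complexity of approximating dense CSPs,'' in \emph{ICALP}, 2017.
\bibitem{PY} C.~Papadimitriou and M.~Yannakakis, ``Optimization, approximation, and complexity classes,'' \emph{J. Comput. Syst. Sci.}, vol.~43, 1991.
\bibitem{Baker} B.~Baker, ``Approximation algorithms for NP-complete problems on planar graphs,'' \emph{J. ACM}, vol.~41, 1994.
\bibitem{Marx} D.~Marx, ``On the optimality of planar and geometric approximation schemes,'' in \emph{FOCS}, 2007.
\bibitem{LRS} J.~Lee, P.~Raghavendra, and D.~Steurer, ``Lower bounds on the size of semidefinite programming relaxations,'' in \emph{STOC}, 2015.
\bibitem{Barahona} F.~Barahona, ``On the computational complexity of Ising spin glass models,'' \emph{J. Phys. A}, vol.~15, 1982.
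\bibitem{LSH} M.~Li, A.~Shekhovtsov, and D.~Huber, ``Complexity of discrete energy minimization problems,'' in \emph{ECCV}, 2016.
\bibitem{KZ} V.~Kolmogorov and S.~\v Zivn\'y, ``The complexity of conservative valued CSPs,'' \emph{J. ACM}, vol.~60, 2013.
\bibitem{FZ} P.~Fulla and S.~\v Zivn\'y, ``On planar valued CSPs,'' arXiv:1602.06323, 2016.
\bibitem{CLL} A.~Chambolle, S.~Levine, and B.~Lucier, ``An upwind finite-difference method for total variation-based image smoothing,'' \emph{SIAM J. Imaging Sci.}, vol.~4, 2011.
\bibitem{CP} A.~Chambolle and T.~Pock, ``Crouzeix--Raviart approximation of the total variation on simplicial meshes,'' \emph{J. Math. Imaging Vis.}, vol.~62, 2020.
\bibitem{Condat} L.~Condat, ``Discrete total variation: New definition and minimization,'' \emph{SIAM J. Imaging Sci.}, vol.~10, 2017.
\bibitem{BL} M.~Boyle and D.~Lind, ``Expansive subdynamics,'' \emph{Trans. Amer. Math. Soc.}, vol.~349, 1997.
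\bibitem{GJS} M.~Garey, D.~Johnson, and L.~Stockmeyer, ``Some simplified NP-complete graph problems,'' \emph{Theoret. Comput. Sci.}, vol.~1, 1976.
\bibitem{Geffen} B.~van Geffen, B.~Jansen, A.~de Kroon, and R.~Morel, ``Lower bounds for dynamic programming on planar graphs of bounded cutwidth,'' arXiv:1806.10513, 2018.
\end{thebibliography}

\appendix
\section{Proof of Theorem \ref{thm:main}}
We call $z+S$ the \emph{window} at position $z$. Windows at horizontally or vertically adjacent positions overlap, and connectedness of positions refers to this adjacency. Distances are measured in the maximum norm, and $r\ge1$ is the largest distance of a node of $S$ from cell $0$. By (A1)--(A3) there are $c_1,c_2>0$ with
\begin{equation}\label{eq:osc}
c_1\osc u\le\phi(u)\le c_2\osc u,\qquad \osc u=\max u-\min u .
\end{equation}

\subsection{Interfaces on a Ramp}
Let $\xi$ be a positive multiple of the given extreme point. After reflecting or exchanging the axes we may take $\xi=(1,\xi_2)$ with $|\xi_2|\le1$. Let $v=\rho_\xi+\chi$ attain the minimum in \eqref{eq:psi}, and put
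\[
W=\{u\in\R^S:\ \phi(v+tu)+\phi(v-tu)=2\phi(v)\text{ for some }t>0\}.
\]
For any $q\in\partial\phi(v)$, we have $u\in W$ exactly if, for some $t>0$, both points $v\pm tu$ lie in the convex set $\{\phi=\langle q,\cdot\rangle\}$. Hence $W$ is a linear space. It contains $\one$. If $\rho_\zeta\in U+W$, then $\psi(\xi+t\zeta)+\psi(\xi-t\zeta)\le2\psi(\xi)$ for small $t>0$. Extremality therefore gives
\begin{equation}\label{eq:extreme}
\rho_\zeta\in U+W\quad\Longrightarrow\quad\zeta\in\R\xi .
\end{equation}

\begin{lem}\label{lem:interface}
Let $h$ be a positive integer and $Q=\{z\in\Z^2:|z_1|\le2\ell,\ |z_2|\le\ell\}$. If $\ell$ is large enough, there are no $\sigma:Q+S\to\{0,1\}$ and $j\in\{0,1\}$ such that for all $z\in Q$
\[
\sigma|_{z+S}\in W,\qquad \sigma|_{z+S}\equiv j\ \text{ if }\xi\cdot z\le-h,\qquad \sigma|_{z+S}\equiv1-j\ \text{ if }\xi\cdot z\ge h .
\]
\end{lem}
\begin{proof}
Suppose that $\sigma$ exists. Since $\one\in W$, we may assume $j=0$.

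Let first $m>1$, and let $W_0$ be the span of $W\cap\{0,1\}^S$. By \eqref{eq:extreme}, the space $\{\zeta:\rho_\zeta\in U+W_0\}$ is $\{0\}$ or $\R\xi$. The second case is excluded by $\xi\notin\Xi(S)$. Thus $\rho_\xi\notin U+W_0$. The vector
\[
y=\sum_{z\in Q}\sigma|_{z+S}
\]
belongs to $W_0$. We claim that its distance from $(2\ell+1)\rho_\xi+U$ is bounded independently of $\ell$ and $\sigma$. Dividing by $2\ell+1$ then gives a contradiction for large $\ell$.

Let $\sigma_0$ be the indicator function of $\{\xi\cdot x\ge0\}$. The difference $\sigma-\sigma_0$ is supported in the strip $|\xi\cdot x|\le h+2r$. For large $\ell$ this strip crosses the boundary of $Q$ only at the top and the bottom. If $s,s'\in S$ have the same index, the sets $Q+s$ and $Q+s'$ therefore differ by $O(1)$ nodes of the strip. So the contribution of $\sigma-\sigma_0$ to $y$ lies in $U$ up to $O(1)$. Counting row by row, the contribution of $\sigma_0$ to $y(s)$ is
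\[
\sum_{z_2=-\ell}^{\ell}\big(2\ell+1+s_1+\lfloor\xi_2(z_2+s_2)\rfloor\big)=C_\ell+(2\ell+1)\,\xi\cdot s+O(1),
\]
where $C_\ell$ does not depend on $s$. This proves the claim.

For $m=1$ we use a continuation argument that is standard for linear recurrences on $\Z^2$ (cf.\ the expansive directions of \cite{BL}). By \eqref{eq:extreme} we have $\rho_{e_2}\notin W$, so some $w\neq0$ is orthogonal to $W$. Since $\xi\notin\Xi(S)$, the numbers $\xi\cdot s$, $s\in S$, differ pairwise by at least some $\gamma_0>0$. Let $s_*$ maximize $\xi\cdot s$ on the support of $w$. If $\sigma(x)=1$ and $z=x-s_*\in Q$, the equation $\langle w,\sigma|_{z+S}\rangle=0$ yields a node $x'$ within distance $2r$ of $x$ such that $\sigma(x')=1$ and $\xi\cdot x'\le\xi\cdot x-\gamma_0$. Start at $x=(h,0)$. For large $\ell$ the step can be repeated $\lceil2h/\gamma_0\rceil$ times inside $Q$. We reach $x\in Q$ with $\sigma(x)=1$ and $\xi\cdot x\le-h$, a contradiction.
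\end{proof}

Extend $\chi$ periodically and put $a(x)=\xi\cdot x+\chi(x)$ and $a_z=a|_{z+S}=v+(\xi\cdot z)\one$. We may add a constant $t$ to $\chi$ without changing $W$. Write $\sigma a_z$ for the entrywise product. If $\sigma\in\{0,1\}^S\setminus W$, then $\sigma a_z+t\sigma\in W$ for at most one $t$. By avoiding countably many constants we can thus arrange that $a$ vanishes nowhere and that
\begin{equation}\label{eq:generic}
\sigma a_z\in W\ \Longrightarrow\ \sigma\in W\qquad\text{for all }z\in\Z^2,\ \sigma\in\{0,1\}^S .
\end{equation}

\begin{lem}\label{lem:support}
For every $z$ there is $q\in\R^S$ such that the function $\sigma\mapsto\phi(\sigma a_z)-\langle q,\sigma a_z\rangle$ on $\{0,1\}^S$ is nonnegative, vanishes at $0$ and $\one$, and is positive outside $W$.
\end{lem}
\begin{proof}
Let $\mathcal C$ be the polyhedral cone generated by $(0,1)\in\R^S\times\R$ and the points $p_\sigma=(\sigma a_z,\phi(\sigma a_z))$. It lies in the epigraph of $\phi$. Let $\mathcal F$ be the face that has $p_\one$ in its relative interior. Then $(0,1)\notin\mathcal F$, since otherwise $p_\one-t(0,1)\in\mathcal C$ for small $t>0$. Faces of a polyhedral cone are exposed. Hence some functional $(u,t)\mapsto t-\langle q,u\rangle$ is nonnegative on $\mathcal C$ and vanishes there exactly on $\mathcal F$. If $p_\sigma\in\mathcal F$, then $p_\one\pm tp_\sigma\in\mathcal C$ for small $t>0$. This gives $\phi(a_z+t\sigma a_z)+\phi(a_z-t\sigma a_z)\le2\phi(a_z)$. By convexity and (A2) we get $\sigma a_z\in W$, and \eqref{eq:generic} applies.
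\end{proof}

\subsection{Drawing a Graph}
Let $\ind\cG$ be the size of a largest independent set of a graph $\cG$. A \emph{grid model} of a graph assigns disjoint subtrees of a square grid to its vertices, and assigns to each edge one horizontal grid edge joining the two subtrees.

We use the crossover of Garey, Johnson and Stockmeyer \cite[Thm.~2.7]{GJS}, in the form given in \cite[Sec.~3]{Geffen}. It is a fixed plane graph with terminals $t_1,t_2,t_1',t_2'$, in this order on its outer face, and it has the following property. Take disjoint edges $p_1p_1'$ and $p_2p_2'$ of any graph. Deleting them, and adding a copy of the crossover together with the edges $p_it_i$ and $t_i'p_i'$, increases $\ind$ by exactly $9$.

\begin{lem}\label{lem:layout}
Let $\cG$ have vertex set $\cV$, and let $M$ be its number of vertices plus edges. In polynomial time one finds an integer $k$ and a graph $\cG'$ on a superset of $\cV$, with a grid model of side $O(M)$, such that $\ind\cG'=\ind\cG+k$. Every independent set $J$ of $\cG'$ satisfies $|J\setminus\cV|\le k$, and the sets $J\cap\cV$ for which equality holds are exactly the independent sets of $\cG$.
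\end{lem}
\begin{proof}
Draw the vertices as disjoint segments of the bottom row. Let each edge go up, across and down, using two columns and one row of its own. Subdivide each edge twice, next to its endpoints. This increases $\ind$ by one per edge, and edges that cross now have distinct endpoints. Replace the crossings one at a time by crossovers to obtain $\cG'$ and $k$. After refining the grid by a constant factor, each crossover can be drawn in a fixed way, with trees as vertices and paths as edges, and every edge path can be given a horizontal step. Keep one such step as the edge and assign the rest of the path to the two endpoints.

Both operations change $\ind$ by the same amount in every graph. Given $I\subset\cV$, apply them to $\cG$ with a leaf attached to each vertex of $\cV\setminus I$. Removing a leaf together with its neighbor lowers $\ind$ by one, so
\[
\ind\big(\cG'-(\cV\setminus I)\big)=\ind\cG[I]+k .
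\]
The case $I=\emptyset$ gives $|J\setminus\cV|\le k$. Hence $I$ extends to an independent set of $\cG'$ by $k$ new vertices exactly if $\ind\cG[I]=|I|$.
\end{proof}

\subsection{Wires and Links}
We now give each node one or two admissible values, its \emph{labels}. A node with one label is \emph{pinned}, and a node with two is \emph{free}. A \emph{labeling} is a depth map that takes an admissible value at every node.

\begin{prop}\label{prop}
There is $\kappa>0$ with the following property. Given a graph $\cG'$ with a grid model of side $M$, one can choose rational labels on an image of side $O(M)$, affine functions $l_x$, and for each vertex $p$ a free node whose choice of label is denoted by $b_p\in\{0,1\}$, such that $G(d)=R(d)+\sum_xl_x(d_x)$ satisfies:
\begin{itemize}
\item[(a)] Every labeling has $G\ge\kappa\max\{0,\ \sum_pb_p-\ind\cG'\}$.
\item[(b)] The vectors $(b_p)$ of the labelings with $G=0$ are exactly the indicator vectors of the independent sets of $\cG'$.
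\end{itemize}
The labels and the $l_x$ come from fixed finite lists and are placed by a local rule. The number $\kappa$ and the coefficients of the $l_x$ are rational linear combinations of $1$ and of values of $\phi$ at rational points.
\end{prop}

\begin{proof}
Constants are chosen in the order $h,\ell,C_0,H,\eta,T$, and none depends on the graph. Put $\omega=\osc v+2r$ and choose an integer $h$ with
\begin{equation}\label{eq:h}
c_1(h-\|v\|_\infty)>(c_1+c_2)\,\omega .
\end{equation}
Take $\ell\ge h$ and $Q$ from Lemma \ref{lem:interface}. Let $H\ge10(\ell+r+\|\chi\|_\infty)$ be an integer, to be fixed in Step 3.

\smallskip\noindent\emph{Step 1: labels.}
Scale the grid model by $10H$. Each edge of $\cG'$ becomes a horizontal segment, and we describe it in coordinates centered at its midpoint. Its \emph{link positions} are the points of $Q$ and the points $(z_1,0)$ with $|z_1|<4H$. The \emph{wire} of a vertex consists of the lattice points of its scaled tree and of the adjoining end pieces $4H\le|z_1|\le5H$ of its edge segments. Each wire is connected.

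A node is free if it lies in a window at a wire position or a link position. All other nodes, including a margin of $4r$ cells around the construction, are pinned to a large value $T$. Nodes of wire windows have the labels $0$ and $H$. The free nodes along a link have the labels
\[
u^0=g,\qquad u^1=g+a_H,
\]
where $a_H$ is $a$ truncated to $[-H,H]$, and $g(x)$ is $-x_1-2H$ truncated to $[0,H]$. On these nodes $|a(x)-x_1|\le H/10$, which has the following consequences.
\begin{itemize}
\item On $Q+S$ we have $(u^0,u^1)=(0,a)$.
\item We have $(u^0,u^1)=(H,0)$ for $x_1\le-3H$ and $(u^0,u^1)=(0,H)$ for $x_1\ge3H$, in agreement with the wire labels.
\item On the free nodes of any single window, $g\equiv0$ or $a_H\equiv-H$. Both $u^0$ and $u^1$ have oscillation at most $\omega$ there.
\end{itemize}
Along a link we write a labeling as $d_x=u^{\sigma(x)}(x)$. A window is \emph{pure} if $\sigma$ is constant on its free nodes or, along a wire, if $d$ is constant on them. The two definitions agree where both apply. Other windows are \emph{mixed}.

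\smallskip\noindent\emph{Step 2: window energies at $T=\infty$.}
From the energy of each window we subtract an affine function of its free values, so that the remainder $G_z$ is nonnegative and vanishes on the two pure patterns. Windows without free nodes have energy zero. There are four other kinds.

A \emph{wire window} needs no correction. By \eqref{eq:osc}, it has $G_z\ge c_1H$ when it is mixed.

A \emph{central window} has $z\in Q$ and $|\xi\cdot z|<h$. Here we use Lemma \ref{lem:support}, so that $G_z=0$ implies $\sigma|_{z+S}\in W$.

A \emph{stiff window} is a window at any other link position. It has $|\xi\cdot z|\ge h$, so $|u^1-u^0|\ge h-\|v\|_\infty$ on it. Its two pure energies lie in $[0,c_2\omega]$. We subtract the affine function of one of its nodes that takes these two values. A mixed pattern has oscillation at least $h-\|v\|_\infty-\omega$. By \eqref{eq:osc} and \eqref{eq:h}, it has $G_z>0$.

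A \emph{rim window} is any remaining window with a free node. Split $S$ into the free part $A$ and the pinned part $B$, which may be empty. For $u$ supported in $A$, let
\[
\phi_B(u)=\lim_{T\to\infty}\big[\phi(u+T\one_B)-T\phi(\one_B)\big].
\]
This is the directional derivative of $\phi$ at $\one_B$, so it is finite, convex and positively one-homogeneous. By (A2), $\phi_B(u+t\one_A)=\phi_B(u)-t\phi(\one_B)$. By Step 1, both pure patterns lie in $\{t\bar u+t'\one_A:t\ge0,\ t'\in\R\}$, where $\bar u$ is the restriction of $a_H$, $g$ or $0$ to $A$. Choose $q\in\partial\phi_B(\bar u)$ and put $G_z=\phi_B-\langle q,\cdot\rangle$. This function is nonnegative and vanishes on the ray through $\bar u$. In the direction $\one_A$ it is affine and bounded below, hence constant. So it vanishes on both pure patterns.

We make the same choice for any two windows with the same kind and labels.

\smallskip\noindent\emph{Step 3: a link prefers unequal ends.}
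Let $\Gamma$ be the sum of $G_z$ over the non-wire positions with $|z_1|\le4H+2r$ and $|z_2|\le\ell+2r$. The two \emph{ports} of the link consist of the wire windows at $(z_1,0)$ with $4H\le|z_1|\le4H+4r$. Each free node in $\Gamma$ either lies in a port or lies in no wire window. In the second case we call it \emph{private}, and it occurs in no window outside $\Gamma$.

For $b,b'\in\{0,1\}$, let $V(b,b')$ be the minimum of $\Gamma$ over the private nodes when the left port is constant with value $Hb$ and the right port is constant with value $Hb'$. The labelings $u^0$ and $u^1$ show that $V(1,0)=V(0,1)=0$.

Suppose that $V(b,b)=0$. Then all terms of $\Gamma$ vanish for some labeling, so all stiff windows are pure. The stiff positions with $\xi\cdot z\le-h$ form a connected set that adjoins the left port. Indeed, within $Q$ one can move left to the column $z_1=-2\ell$, which belongs to this set entirely. Thus $\sigma=1-b$ on these windows. In the same way, $\sigma=b$ on the stiff windows with $\xi\cdot z\ge h$. On central windows $\sigma$ lies in $W$. This contradicts Lemma \ref{lem:interface}. Hence
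\begin{equation}\label{eq:kappa}
\kappa:=V(0,0)+V(1,1)-V(0,1)-V(1,0)>0 .
\end{equation}
If $\sigma$ switches its value at $x_1=0$, only windows with $|z_1|\le r$ are mixed, and their $G_z$ do not depend on $H$. So $V\le C_0$ with $C_0$ independent of $H$. We now fix $H$ with $c_1H\ge5C_0+8$.

\smallskip\noindent\emph{Step 4: finite and rational data.}
Regard each $G_z$ as a function of the binary choices at its free nodes. Up to translation there are only finitely many windows, whatever the graph. Given $\eta>0$, take an integer $T>H$, and replace the irrational labels and the non-constant coefficients of the corrections by nearby rationals, keeping the two labels of each node distinct. Then restore the value zero on the two pure patterns by an affine function of one node. If $T$ is large and the approximations are close, each $G_z$ changes by at most $\eta$. Wire windows do not change.

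From now on $G_z$, $\Gamma$, $V$ and $\kappa$ refer to these new data. For small $\eta$, inequality \eqref{eq:kappa} still holds, and
\[
(4r+1)^2\eta\le1,\qquad \Gamma\ge-1,\qquad |V|\le C_0+1,\qquad \kappa\le4C_0+4 .
\]
Let $Hb$ and $Hb'$ be the values at one fixed node of each port, and put
\[
L=\Gamma-\big(V(b,b')-\kappa bb'\big).
\]
By the definition of $\kappa$, the bracket is affine on $\{0,1\}^2$. We always have $L\ge-C_0-2$. If no window of the two ports is mixed, then $L\ge\kappa bb'$, with equality for a suitable choice at the private nodes.

\smallskip\noindent\emph{Step 5: summation.}
Let $G$ be the sum of $L$ over all links and of $G_z$ over all windows not counted in a link. It has the required form. Let $Hb_p$ be the value at one fixed node of a wire window of $p$.

Consider a labeling with $\beta$ mixed wire windows. These contribute at least $c_1H\beta$. A rim window not counted in a link has only wire nodes among its free nodes. The wire positions within distance $2r$ of it form a connected set, because they lie on one grid segment or on segments meeting at a grid point within that distance. If the rim window is mixed, one of these wire windows must therefore be mixed. Hence such rim windows contribute at least $-(4r+1)^2\eta\beta\ge-\beta$ in total. Moreover, at most $\beta$ links have a mixed port window.

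Let $I$ be the set of vertices whose wire has the value $H$ throughout, and let $e(I)$ be the number of edges within $I$. Then
\[
G\ge\kappa\,e(I)+(c_1H-C_0-3)\beta\ge\kappa\big(e(I)+\beta\big).
\]
Since $\sum_pb_p\le|I|+\beta\le\ind\cG'+e(I)+\beta$, this proves (a). It also shows that $G=0$ forces $\beta=0$ and $e(I)=0$. Conversely, given an independent set, put the value $H$ on its wires and $0$ on the other wires, and choose the private nodes optimally. Then $G=0$, which proves (b).
\end{proof}

\subsection{The Three Lower Bounds}
Apply Lemma \ref{lem:layout} and Proposition \ref{prop} to a graph $\cG$. The image may be enlarged by further pinned nodes. By (A1) and (A2), a rational increasing affine change of the depth axis moves all labels into $[0,1]$ and only rescales $R$, $G$ and $\kappa$. Let $P(d)$ be the sum over all nodes $x$ of $\prod_u(d_x-u)^2$, where $u$ runs over the one or two labels of $x$. Thus $P\ge0$, and $P$ vanishes exactly on labelings.

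\smallskip\noindent\emph{Part (i).}
The stable set polytope of a graph is the convex hull of the indicator vectors of its independent sets. By \cite{LRS}, for every $\nu$ there is a graph $\cG$ on $\nu$ vertices such that every semidefinite lifting of this polytope has size $2^{\Omega(\nu^{1/13})}$. Our construction for $\cG$ fits into an image of side $O(\nu^2)$, so we may take $\nu$ of order $N^{1/4}$.

On $\mathcal E_N$, the function $P$ is affine and nonnegative. On the face $\{P=0\}$, the affine function $t+\sum_xl_x(d_x)$ is nonnegative by (a). By (b), its zero set is mapped by $(b_p)$ onto the stable set polytope of $\cG'$. By Lemma \ref{lem:layout}, the face $\sum_{p\notin\cV}b_p=k$ of that polytope projects onto the stable set polytope of $\cG$. Affine sections and affine images do not increase the size of a lifting. This proves (i).

\smallskip\noindent\emph{Part (ii).}
Put $F=G-\kappa\sum_pb_p$, where $b_p$ is extended as an affine function of the value at its node. By Proposition \ref{prop}, the minimum of $F$ over labelings is $-\kappa\ind\cG'$. For $d\in[0,1]^N$ let $\bar d$ be a nearest labeling. There are constants $C,c'>0$ such that $F(d)\ge F(\bar d)-C\|d-\bar d\|_1$ and $P(d)\ge c'\|d-\bar d\|_2^2$. Consequently
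\[
F(d)+\lambda P(d)\ge F(\bar d)-\frac{C^2N}{4c'\lambda}.
\]
Let $\lambda$ be a large integer multiple of $N$, and round the affine terms to precision a small multiple of $1/N$. As $\phi$ is computable, this takes polynomial time. We obtain an energy of the form \eqref{eq:E}, with data terms of degree at most four and coefficients of $O(\log N)$ bits, such that
\begin{equation}\label{eq:value}
\big|\min E+\kappa(\ind\cG+k)\big|\le\kappa/8 .
\end{equation}
Given $d$ with $E(d)\le\min E+\kappa/8$, we evaluate $E(d)/\kappa$ to accuracy $1/8$ and round to recover $\ind\cG$. Computing $\ind\cG$ is NP-hard, which proves (ii).

\smallskip\noindent\emph{Part (iii).}
Take a formula with $M$ clauses as in Gap-ETH. Let $\cG$ have one vertex for each occurrence of a literal, and join two occurrences if they lie in the same clause or contradict each other. This graph has $O(M)$ vertices and edges, and $\ind\cG$ is the largest number of clauses that can be satisfied together. We may take $N=\Theta(M^2)$. By \eqref{eq:value}, for large $M$ an energy error of at most $\kappa\gamma M/4$ distinguishes the two cases of Gap-ETH. This error corresponds to $1/\varepsilon=O(M)$. For small $c$, a running time of $2^{c/\varepsilon}\,\mathrm{poly}$ would thus be $O(2^{\gamma M})$. This proves (iii). \qed

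\section{Proof of Theorem \ref{thm:upper}}
Group the cells into blocks of $2r\times2r$ cells, indexed by pairs $(i,j)$ of positive integers. Each window lies within $2\times2$ adjacent blocks. Fix an integer $k$. The \emph{level} of a block, and of its nodes, is the largest $\nu\le k$ such that $2^\nu$ divides $i$ or $j$. There are $O(N2^{-\nu})$ nodes of level $\nu$.

For a node $x$ of level $\nu$, cut $[0,1]$ into $4^{k-\nu}$ equal intervals. In each interval compute one rational \emph{candidate} that minimizes $f_x$ there up to $2^{-k}$. Replace each value of a global minimizer by the candidate of its interval. The data term grows by at most $N2^{-k}$. Since $R$ is Lipschitz in the $\ell^1$ norm, uniformly in $N$, it grows by
\[
O\Big(\sum_{\nu=0}^kN2^{-\nu}4^{\nu-k}\Big)=O(N2^{-k}).
\]
Evaluating $\phi$ to accuracy $2^{-k}$ causes an error of the same order. It therefore suffices to choose $2^k=\Theta(1/\varepsilon)$ and to minimize over the candidates.

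For $0\le\nu\le k$ consider the closed dyadic squares $[2^\nu i,2^\nu(i+1)]\times[2^\nu j,2^\nu(j+1)]$ of block indices. Assign each term of $E$ to one square with $\nu=0$ that contains all of its nodes. For each dyadic square, and each choice of candidates in its boundary blocks, tabulate the minimum of the terms assigned to its subsquares. Nodes in its interior blocks occur in no other terms. The boundary has $O(2^\nu)$ nodes, all of level at least $\nu$. Because $(k-\nu)2^\nu\le2^k$, the table has
\[
4^{(k-\nu)\,O(2^\nu)}=2^{O(2^k)}
\]
entries. It is computed from the tables of the four children by enumerating the choices on their boundaries, again in $2^{O(2^k)}$ steps. Nodes of level $k$ have a single candidate, so the squares with $\nu=k$ are independent of each other. Backtracking through their tables gives the required depth map in time $2^{O(1/\varepsilon)}\,\mathrm{poly}$. \qed

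\end{document}
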